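\documentclass[12pt,a4paper,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\M{\mathcal M}
\def\B{\mathcal B}
\def\D{\mathcal D}
\def\d{\mathrm d}
\def\ddc{\d\d^c}
\def\Var{\mathbb V\mathrm{ar}\,}
\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Optimal importance sampling with Bergman ensembles:\\ the cost of a change of sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a compact complex manifold of dimension $d$ with a positive line bundle, Lemoine and Bardenet use a Bergman ensemble of $N$ nodes to build an unbiased quadrature rule with variance of order $N^{-1-1/d}$. We ask how small the variance of this rule can be if its weight is chosen freely for each $N$, with full knowledge of the integrand. For a smooth real integrand that changes sign and has $0$ as a regular value, we prove that the smallest variance has exact order $N^{-2}$ when $d=1$, and $N^{-1-2/d}$ when $d\geq2$. Their rate is thus optimal for such integrands on curves, and in no other dimension. The faster weights freeze part of the nodes on a complete intersection of codimension two, so that the remaining nodes nearly split into two ensembles, one for each sign. We also show that weights independent of $N$ cannot make the limiting variance of a sign-changing $\mathscr C^1$ integrand arbitrarily small, and that the gain disappears if the same rule must also integrate the constant function.
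\end{abstract}

\tableofcontents

\section{Introduction}

Importance sampling draws quadrature nodes from a proposal distribution and corrects for this choice by weights. For $N$ independent nodes, it is classical that the best proposal for the integral $\int f\d\mu$ leaves the variance
\[
\frac1N\left[\Big(\int|f|\d\mu\Big)^2-\Big(\int f\d\mu\Big)^2\right];
\]
see \cite{KM53} or \citet[Chapter 3]{RC04}. An integrand of constant sign can thus be integrated exactly. For any other integrand, the proposal affects the constant and not the rate.

Determinantal point processes (DPPs) give faster rates than independent nodes \citep{BH20}. On a compact complex manifold of dimension $d$, \cite{LB24} obtain a variance of order $N^{-1-1/d}$ with Bergman ensembles. The role of the proposal is then played by a weight, and they prove a universality property: a fixed smooth perturbation of the weight has no effect on the limiting variance.

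In this paper, we optimize over all weights before letting $N$ grow. The outcome differs from the independent case in two ways. For $d\geq2$, importance sampling improves the \emph{exponent} for sign-changing integrands, by an amount that we determine exactly when the sign changes transversally. For $d=1$, it gains at most a constant for such integrands.

\subsection{Main result}

Let $\M$ be a compact connected complex manifold of dimension $d$, with a probability measure $\mu$ of smooth positive density. Let $L\to\M$ be a holomorphic line bundle with a smooth metric $e^{-\phi}$ such that $\omega_0=\ddc\phi>0$. The space $H_k=H^0(\M,L^k)$ has dimension $N_k\asymp k^d$. Throughout, $k$ is large, and in particular $L^k$ has no base point. The positive constants $c,C$, and those implied by $\asymp$, may depend on the geometric data and on the integrand, but never on $k$ or on the weight $\psi$ below.

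For $\psi\in\mathscr C^\infty(\M,\R)$, let $(s_i)$ be an orthonormal basis of $H_k$ for the squared norm $\int|s|^2_{k\phi}e^{-\psi}\d\mu$, and let $\B_{k,\psi}=e^{-\psi}\sum_i|s_i|^2_{k\phi}$. The Bergman ensemble $(X_1,\dots,X_{N_k})$ has density proportional to $|\det(s_i(x_j))|^2_{k\phi+\psi}$ with respect to $\mu^{\otimes N_k}$. Its intensity is $\B_{k,\psi}\mu$, so that
\[
Q_{k,\psi}(f)=\sum_{i=1}^{N_k}\frac{f(X_i)}{\B_{k,\psi}(X_i)}
\]
is an unbiased estimator of $\int f\d\mu$. All our integrands are real-valued. Denote by $w_\mu^\phi$ the density of $\mu$ with respect to the probability measure proportional to $(\ddc\phi)^d$. Denote by $\mathcal E_\phi(u)$ the Dirichlet energy of \cite{LB24}, which equals $\int\d u\wedge\d^cu\wedge(\ddc\phi)^{d-1}$ up to a positive factor depending only on $d$ and the volume of $L$.

\begin{theorem}[\citealp{LB24}, Theorem 1.2 and Proposition 3.1]\label{thm:LB}
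Fix $f\in\mathscr C^1(\M)$ and $\psi\in\mathscr C^\infty(\M)$. Then
\[
N_k^{1+1/d}\,\Var Q_{k,\psi}(f)\longrightarrow\tfrac12\mathcal E_\phi(fw_\mu^\phi),
\]
and the corresponding central limit theorem holds.
\end{theorem}

The object of this paper is
\[
v_k(f)=\inf_{\psi\in\mathscr C^\infty(\M)}\Var Q_{k,\psi}(f).
\]
No bound or curvature condition is imposed on $\psi$. The infimum therefore covers all smooth metrics on $L^k$. It also covers all smooth positive reference measures, since their densities can be absorbed into $\psi$. We say that $f$ \emph{changes sign} if $\int f_+\d\mu>0$ and $\int f_-\d\mu>0$. If a bounded $f$ does not change sign, the existence of balanced metrics gives $v_k(f)=0$; see Section~\ref{sec:balanced}. Our main result treats a generic smooth integrand that does.

\begin{theorem}\label{thm:main}
Let $f\in\mathscr C^\infty(\M)$ change sign, and assume that $\d f\neq0$ on $\{f=0\}$. Then, as $k\to\infty$,
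\[
v_k(f)\asymp
\begin{cases}
N_k^{-2}&\text{if }d=1,\\
N_k^{-1-2/d}&\text{if }d\geq2.
\end{cases}
\]
\end{theorem}

For $d\geq2$, this is a special case of the next result, in which the exponent is set by the order of vanishing of $f$ and no smoothness of $f$ is needed.

\begin{theorem}\label{thm:alpha}
Let $d\geq2$. Let $f$ be a bounded Borel function that changes sign, and let $g\in\mathscr C^\infty(\M)$ satisfy $fg\geq0$. Then, with constants depending also on $g$,
\begin{equation}\label{eq:upper}
v_k(f)\leq\frac C{N_k}\int_\M|f|\,e^{-ck|g|}\d\mu .
\end{equation}
If moreover $\d g\neq0$ on $\{g=0\}$, and $|f|\asymp|g|^\alpha$ on $\{g\neq0\}$ for some $\alpha\geq0$, then
\[
v_k(f)\asymp N_k^{-1-(1+\alpha)/d}.
\]
\end{theorem}

We make three remarks. First, the lower bounds hold for each individual integrand, against weights designed for that integrand. They do not follow from the worst-case bound of \cite{Bak59}. Second, like the optimal proposal for independent nodes, the weights behind \eqref{eq:upper} are built from $f$. They show what importance sampling can achieve, and we do not offer them as an algorithm. Third, \eqref{eq:upper} applies beyond the transversal case. Taking $g=f$ gives $v_k(f)=o(N_k^{-1-1/d})$ for every smooth $f$ when $d\geq2$, by dominated convergence. If $\{f>0\}$ and $\{f<0\}$ have disjoint closures, it even gives $v_k(f)\leq Ce^{-ck}$. On the Riemann sphere, by contrast, we prove that $v_k(f)\geq cN_k^{-2}$ for every continuous $f$ that changes sign (Proposition~\ref{prop:curve}).

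\subsection{Optimal weights and universality}

For $d\geq2$, Theorem~\ref{thm:main} shows that the universal limit in Theorem~\ref{thm:LB} is not a lower bound uniformly in $\psi$, even up to a constant. The next result describes two settings in which the rate of Theorem~\ref{thm:LB} is optimal in every dimension.

\begin{theorem}\label{thm:nogain}
Let $d\geq1$.
\begin{enumerate}
\item[(i)] If $f\in\mathscr C^1(\M)$ changes sign, then $\inf_{\phi'}\mathcal E_{\phi'}(fw_\mu^{\phi'})>0$, where $\phi'$ ranges over all smooth weights on $L$ with $\ddc\phi'>0$.
\item[(ii)] If $f$ is continuous and not constant, then
\[
\inf_\psi\big(\Var Q_{k,\psi}(f)+\Var Q_{k,\psi}(1)\big)\geq cN_k^{-1-1/d}.
\]
\end{enumerate}
\end{theorem}

By (i), the faster rate cannot be found by optimizing the limiting variance. For $d\geq2$ and $f$ as in Theorem~\ref{thm:main}, taking first the limit of $N_k^{1+1/d}\Var Q$ and then the infimum over weights gives a positive number, while the opposite order gives zero. By (ii), the faster weights necessarily give up that rate on constants.

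\subsection{Relation to previous work}

The closest work is \cite{LB24}, which builds on the central limit theorem of \cite{Ber18}. \cite{BH20} had observed that the limiting variance of orthogonal polynomial ensembles does not depend on the proposal density. \cite{Kor26} extends Theorem~\ref{thm:LB} to prequantized symplectic manifolds and higher Landau levels, which changes the constant and keeps the exponent. In these results, the geometric data are fixed as $N$ grows. We know of no earlier determination of the optimal rate over weights that depend on $N$.

Treating $f_+$ and $f_-$ with separate samples is a standard device in importance sampling \citep{OZ00}. On a finite set, \cite{LM19} show that a DPP estimates a sum of nonzero terms exactly only if it is suitably stratified. For arbitrary DPPs, the analogue of our infimum is accordingly zero: draw one node proportionally to $f_+$ and another proportionally to $f_-$. A holomorphic section cannot be supported on $\{f>0\}$, and our theorems measure how closely a Bergman ensemble can imitate such a stratification.

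Several of our tools come from complex geometry. Balanced bases for a prescribed measure are due to \cite{BLY94} and \cite{Don09}, and \cite{His26} uses them to build DPPs with prescribed marginals. The fact that the energy of a Kodaira map is topological also underlies the eigenvalue bound of \cite{BLY94}. We use Gaussian sections in the spirit of \cite{SZ99}, and the Koszul form of Max Noether's $AF+BG$ theorem. The proof of Theorem~\ref{thm:nogain}(i) borrows the method of auxiliary Monge--Amp\`ere equations; see \cite{GP22}. The uniform Sobolev inequality obtained in this way by \cite{GPSS23} assumes an entropy bound on the volume form, which is not available here.

\subsection{Outline of the paper}

Section~\ref{sec:ensembles} collects variance formulas and explains how a weight can freeze nodes. Section~\ref{sec:split} constructs the fast weights, and Section~\ref{sec:lower} proves lower bounds valid for all weights. The main results are deduced in Section~\ref{sec:proofs}. Section~\ref{sec:example} compares the projective line and plane, and Section~\ref{sec:conclusion} lists some open questions.

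\section{Bergman ensembles}\label{sec:ensembles}

We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|\cdot\|$ for the norm of a vector or the operator norm.

\subsection{Definitions}

We need ensembles attached to subspaces and to singular weights. Let $V\subset H_k$ be a nonzero subspace, and let $w\geq0$ be a nonzero element of $L^1(\mu)$. Endow $V$ with the norm of the space $L^2(w)$ of sections such that $\int|s|^2_{k\phi}w\,\d\mu<\infty$. For an orthonormal basis $(s_i)$ of $V$, put
\[
K=\sum_i|s_i|^2_{k\phi},\qquad \B=wK,\qquad\d\beta=\B\,\d\mu .
\]
For $x$ outside the base locus of $V$, which is negligible, let $e_x\in V$ be a unit vector orthogonal to the sections that vanish at $x$. Its phase plays no role. With $P_x=e_xe_x^*$, we have
\begin{equation}\label{eq:frame}
w(x)|s(x)|^2_{k\phi}=\B(x)|\langle s,e_x\rangle|^2,\qquad\int P_x\,\d\beta(x)=I,\qquad\beta(\M)=\dim V .
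\end{equation}

We identify a complex function $v\in L^2(\beta)$ with the multiplication operator $V\to L^2(w)$. Its compression to $V$ is $T_v=\int v(x)P_x\d\beta(x)$. For the projection DPP associated with $(V,w)$, the variance of $\sum_iv(X_i)$ is given by the usual formula
\begin{equation}\label{eq:D}
\D(v)=\frac12\iint|v(x)-v(y)|^2|\langle e_x,e_y\rangle|^2\d\beta(x)\d\beta(y)=\int|v|^2\d\beta-\|T_v\|_2^2 .
\end{equation}
In particular, $\D^{1/2}$ is a seminorm bounded by the norm of $L^2(\beta)$. Expanding the squares shows that
\begin{equation}\label{eq:min}
\D(v)=\|v-T_v\|_2^2=\min_{A\in\mathrm{End}(V)}\|v-A\|_2^2,
\end{equation}
and that, for $v$ real and $A$ Hermitian,
\begin{equation}\label{eq:eigen}
\|v-A\|_2^2=\int\|(A-v(x))e_x\|^2\d\beta(x).
\end{equation}
Let $f$ be bounded with $\int f^2/\B\,\d\mu<\infty$, where $0/0=0$. We set
\begin{equation}\label{eq:sigma}
\sigma^2(f;V,w)=\D(f/\B)=\int\frac{f^2}{wK}\d\mu-\iint f(x)f(y)|\langle e_x,e_y\rangle|^2\d\mu(x)\d\mu(y).
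\end{equation}
Thus $\Var Q_{k,\psi}(f)=\sigma^2(f;H_k,e^{-\psi})$.

\subsection{Frozen nodes}

A tall and narrow peak of the weight traps one node, and the other nodes then only see the sections that vanish at the peak. The following lemma makes this precise.

\begin{lemma}\label{lem:freeze}
Let $Z\subset\M$, and assume that $V=\{s\in H_k:s|_Z=0\}$ is nonzero. For $w$ and $f$ as in \eqref{eq:sigma}, we have $v_k(f)\leq\sigma^2(f;V,w)$.
\end{lemma}

\begin{proof}
Since $H_k$ has finite dimension, a finite subset $Z_0\subset Z$ defines the same space $V$. For $\eta>0$, consider the measure
\[
\mu_\eta=(w+\eta)\mu+\eta^{-1}\sum_{z\in Z_0}\delta_z .
\]
Define $K_\eta>0$ and $e_x^\eta$ as above, for the full space $H_k$ with the squared norm $\int|s|^2_{k\phi}\d\mu_\eta$. Mollification gives smooth functions $w_n\geq\eta$ such that $w_n\mu\to\mu_\eta$ weakly and $w_n\to w+\eta$ almost everywhere. The Gram matrices of a fixed basis converge, so the reproducing kernels converge uniformly. Taking $\psi=-\log w_n$ and using dominated convergence in \eqref{eq:sigma}, we get
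\begin{equation}\label{eq:eta}
v_k(f)\leq\int\frac{f^2}{(w+\eta)K_\eta}\d\mu-\iint f(x)f(y)|\langle e^\eta_x,e^\eta_y\rangle|^2\d\mu(x)\d\mu(y).
\end{equation}

In a basis of $H_k$ that is orthonormal for $w\mu$, the Gram matrix of $\mu_\eta$ is $I+\eta A+\eta^{-1}A'$, with $A,A'\geq0$ and $\ker A'=V$. As $\eta\to0$, its inverse tends to the orthogonal projection onto $V$. The reproducing kernels therefore tend to that of $(V,w)$, and $|\langle e^\eta_x,e^\eta_y\rangle|\to|\langle e_x,e_y\rangle|$ outside the base locus. The double integral in \eqref{eq:eta} converges by dominated convergence. Finally, $K_\eta(x)$ is the supremum of $|s(x)|^2_{k\phi}$ over the unit ball for $\mu_\eta$. Restricting this supremum to $V$ gives $K_\eta\geq K/(1+\eta\|A\|)$. The first integral in \eqref{eq:eta} is thus at most $(1+\eta\|A\|)\int f^2/(wK)\,\d\mu$, and we let $\eta\to0$.
\end{proof}

\subsection{Balanced bases}\label{sec:balanced}

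We recall the standard estimate \citep{GZ05}
\begin{equation}\label{eq:L1}
\int(\sup\theta-\theta)\,\d\mu\leq C\qquad\text{for every $\omega_0$-plurisubharmonic function }\theta .
\end{equation}
We write a basis of sections as a row vector $S$. Then $S^*S/|S|^2$ is a rank-one projection matrix that does not depend on the local trivialization.

\begin{lemma}[\citealp{BLY94,Don09}]\label{lem:balanced}
Assume that $L^j$ has no base point, and let $\nu$ be a nonzero measure with bounded density with respect to $\mu$. Then $H_j$ has a basis $S$ such that
\[
\int\frac{S^*S}{|S|^2}\,\d\nu=\frac{\nu(\M)}{N_j}\,I .
\]
\end{lemma}

\begin{proof}
Start from any basis $S_0$, and consider $\int\log|S_0A|^2_{j\phi}\d\nu$ as a function of $A\in\mathrm{SL}_{N_j}(\C)$. We have $|S_0A|\geq\|A\|\,|S_0a|$ for a unit vector $a$ depending on $A$. By \eqref{eq:L1}, the integral $\int\log|S_0a|^2_{j\phi}\d\nu$ is bounded below uniformly in $a$. The function is therefore proper and has a minimum. At a minimum, the basis $S=S_0A$ satisfies $\int\tr(A'S^*S)/|S|^2\,\d\nu=0$ for all traceless Hermitian $A'$, which is the claim.
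\end{proof}

Suppose that $f\geq0$ is bounded and $\int f\d\mu>0$. Take $j=k$, $\nu=f\mu$ and $w=f/|S|^2_{k\phi}$. Then $\B$ is proportional to $f$, and Lemma~\ref{lem:freeze} with $Z=\varnothing$ gives $v_k(f)=0$.

\section{Splitting a Bergman ensemble}\label{sec:split}

We look for two sections $q_+,q_-$ such that $q_\pm H_j$ is concentrated on $\M_\pm=\{\pm f>0\}$. When $d\geq2$, the sum of these two spaces is defined by vanishing conditions, so that Lemma~\ref{lem:freeze} applies to it.

\begin{proposition}\label{prop:upper}
Let $d\geq2$, let $f$ be a bounded Borel function that changes sign, and let $g$ be smooth with $fg\geq0$. Then \eqref{eq:upper} holds.
\end{proposition}

\begin{proof}
Set $j=\lfloor k/3\rfloor$, $m=k-2j$ and $n=N_j$, so that $m\geq k/3$ and $n\asymp N_k$. Fix $\varepsilon>0$ such that $\ddc(\phi\pm\varepsilon g)>0$, and put
\[
p=e^{-m\varepsilon|g|/2},\qquad\Theta=n\int|f|\,p\,\d\mu .
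\]
It is enough to prove that $v_k(f)\leq C\Theta/n^2$.

\medskip\noindent\emph{Step 1: two balanced bases.} Define
\[
a_\pm=\int(f_\pm+pf_\mp)\d\mu,\qquad\d\gamma_\pm=\frac n{a_\pm}(f_\pm+pf_\mp)\d\mu,\qquad\gamma=\one_{\M_+}\gamma_++\one_{\M_-}\gamma_- .
\]
Since $f$ changes sign, $a_\pm\asymp1$. Consequently,
\begin{equation}\label{eq:overlap}
p\,\d\gamma\asymp\d\gamma_\pm\ \text{ on }\M_\mp,\qquad\int p\,\d\gamma\asymp\Theta .
\end{equation}
Lemma~\ref{lem:balanced} provides bases $S_\pm=(s^\pm_a)_a$ of $H_j$ such that
\begin{equation}\label{eq:bal}
\int P_\pm\,\d\gamma_\pm=I_n,\qquad P_\pm=\frac{S_\pm^*S_\pm}{|S_\pm|^2}.
\end{equation}
No other information on these bases will be used.

\medskip\noindent\emph{Step 2: two random sections.} Let $(t_b^\pm)_b$ be an orthonormal basis of $H_m$ for the weighted measure $(m(\phi\pm\varepsilon g),\mu)$. For a fixed smooth metric of positive curvature, the Bergman function is uniformly of order $m^d$ \citep[Theorem 4.1.1]{MM07}. Hence
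\[
\tau_\pm:=\sum_b|t^\pm_b|^2_{m\phi}\asymp m^de^{\pm m\varepsilon g}.
\]
With independent standard complex Gaussian variables $\xi^\pm_{ab}$, set
\[
q_\pm=\sum_{a,b}\xi^\pm_{ab}\,s_a^\mp\,t_b^\pm\in H_{k-j},\qquad\Sigma=(q_+S_+,\;q_-S_-).
\]
Thus $\Sigma$ is a row of $2n$ sections of $L^k$. In the rest of the proof, pointwise norms are taken with the powers of $e^{-\phi}$. Because $q_\pm$ is built from the opposite basis $S_\mp$, at each point we have
\[
|q_\pm S_\pm|^2=|S_+|^2|S_-|^2\,\tau_\pm\,\zeta_\pm,
\]
where $\zeta_+,\zeta_-$ are independent exponential variables of mean one. The unknown factors $|S_\pm|$ therefore cancel in the ratio
\[
\lambda=\frac{|q_\mp S_\mp|^2}{|\Sigma|^2}\in[0,1]\qquad\text{on }\M_\pm,
\]
which measures the share of the wrong block. We have $y/(1+y)\leq\sqrt y$ for $y\geq0$, $\E\sqrt{\zeta_-/\zeta_+}=\pi/2$, and $\pm g\geq0$ on $\M_\pm$. It follows that
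\[
\E\lambda\leq\frac\pi2\sqrt{\tau_\mp/\tau_\pm}\leq Cp^2\qquad\text{on }\M_\pm .
\]
Since $\lambda^2\leq\lambda$, the Cauchy--Schwarz inequality also gives $\E[\lambda(x)\lambda(y)]\leq Cp(x)p(y)$. Put
\[
R_1=\int\lambda\,\d\gamma,\qquad R_2=\sum_\pm\Big\|\int_{\M_\mp}\lambda P_\pm\,\d\gamma\Big\|_2^2 .
\]
Then $\E R_1\leq C\Theta$. Moreover $\tr(P_\pm(x)P_\pm(y))\geq0$, so that
\[
\E R_2\leq C\sum_\pm\iint_{\M_\mp^2}p(x)p(y)\tr\big(P_\pm(x)P_\pm(y)\big)\d\gamma(x)\d\gamma(y)\leq C\int p\,\d\gamma\leq C\Theta,
\]
where we integrated in $y$ using \eqref{eq:overlap} and \eqref{eq:bal}.

At every point, the linear map $\xi\mapsto(q_+,q_-)$ is onto the fiber of $L^{k-j}\oplus L^{k-j}$. By Sard's theorem, $(q_+,q_-)$ is almost surely transverse to the zero section. We fix a transverse realization such that
\begin{equation}\label{eq:R}
R_1+R_2\leq C\Theta .
\end{equation}

\medskip\noindent\emph{Step 3: the subspace and its weight.} The set $Z=\{q_+=q_-=0\}$ is a submanifold of complex codimension two, and near each of its points $q_+,q_-$ are part of a coordinate system. We thus have the exact Koszul sequence
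\[
0\longrightarrow L^{-m}\xrightarrow{\ (-q_-,\,q_+)\ }L^j\oplus L^j\xrightarrow{\ (q_+,\,q_-)\ }\mathcal I_Z\otimes L^k\longrightarrow0 .
\]
Kodaira's vanishing theorem states that $H^i(\M,L^{-m})=0$ for $i<d$. Since $d\geq2$, this covers $i=0$ and $i=1$, and we obtain
\begin{equation}\label{eq:noether}
V:=\{s\in H_k:s|_Z=0\}=q_+H_j\oplus q_-H_j .
\end{equation}
In other words, $\Sigma$ is a basis of $V$. Define $w$ by $w\,\d\mu=|\Sigma|^{-2}\d\gamma$. For fixed $k$, we have $w=O(\dist(\cdot,Z)^{-2})$. As $Z$ has real codimension four, $w\in L^1(\mu)$.

\medskip\noindent\emph{Step 4: the basis $\Sigma$ is almost orthonormal.} Let $J:\C^{2n}\to L^2(w)$ be the map $z\mapsto\Sigma z$, and let
\[
G=J^*J=\int P\,\d\gamma,\qquad P=\frac{\Sigma^*\Sigma}{|\Sigma|^2}.
\]
Denote by $\Pi_\pm$ the projections onto the two blocks of $\C^{2n}$. Since $w$ vanishes outside $\M_+\cup\M_-$, we can write $J=J_1+J_2$ with
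\[
J_1=\one_{\M_+}J\Pi_++\one_{\M_-}J\Pi_-,\qquad J_2=\one_{\M_-}J\Pi_++\one_{\M_+}J\Pi_- .
\]
By definition, $\|J_2\|_2^2=R_1$ and $\|J_2^*J_2\|_2^2=R_2$. The matrix $J_1^*J_1$ is block diagonal, with blocks $\int_{\M_\pm}(1-\lambda)P_\pm\d\gamma_\pm$. By \eqref{eq:bal}, it lies between $0$ and $I$. Hence $\|J_1\|\leq1$ and
\[
\|I-J_1^*J_1\|_2^2\leq\tr(I-J_1^*J_1)=\gamma_+(\M_-)+\gamma_-(\M_+)+R_1\leq C\Theta .
\]
With \eqref{eq:R}, this yields
\begin{equation}\label{eq:G}
\|G-I\|_2\leq\|J_1^*J_1-I\|_2+2\|J_2\|_2+\|J_2^*J_2\|_2\leq C\sqrt\Theta .
\end{equation}

\medskip\noindent\emph{Step 5: the variance.} The intensity of $(V,w)$ is $\beta=b\gamma$, with $b=\tr(G^{-1}P)$. Let $u_0=\pm a_\pm/n$ on $\M_\pm$. Then $f\d\mu=u_0\d\gamma$, so that $u:=f/\B=u_0/b$. By the Cauchy--Schwarz inequality, $1/b\leq\tr(GP)$. Since $\gamma(\M)=\tr G$ and $\beta(\M)=2n$, we find
\begin{equation}\label{eq:chi}
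\int(u-u_0)^2\d\beta\leq\frac C{n^2}\int\Big(\frac1b-2+b\Big)\d\gamma\leq\frac C{n^2}\big(\tr G^2-2\tr G+2n\big)=\frac C{n^2}\|G-I\|_2^2 .
\end{equation}
In particular $u\in L^2(\beta)$, as Lemma~\ref{lem:freeze} requires.

It remains to bound $\D(u_0)=n^{-2}(a_++a_-)^2\,\D(\one_{\M_+})$. Let $\Pi_V$ be the orthogonal projection of $L^2(w)$ onto $V$. The map $JG^{-1/2}$ is an isometry onto $V$, and $(I-\Pi_V)J=0$. By \eqref{eq:min},
\begin{align*}
\D(\one_{\M_+})^{1/2}&=\|(I-\Pi_V)\one_{\M_+}JG^{-1/2}\|_2\\
&\leq\|J(G^{-1/2}-I)\|_2+\|\one_{\M_+}J-J\Pi_+\|_2=\|I-G^{1/2}\|_2+\sqrt{R_1}.
\end{align*}
As $\|I-G^{1/2}\|_2\leq\|I-G\|_2$, this is at most $C\sqrt\Theta$. Combining this bound with \eqref{eq:G} and \eqref{eq:chi}, we obtain $\sigma^2(f;V,w)=\D(u)\leq C\Theta/n^2$. We conclude by \eqref{eq:noether} and Lemma~\ref{lem:freeze}.
\end{proof}

\section{Lower bounds for arbitrary weights}\label{sec:lower}

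In this section $V=H_k$ and $w=e^{-\psi}$, where $\psi$ is any smooth function. Thus $\B=\B_{k,\psi}$ is positive and $x\mapsto P_x$ is smooth.

\subsection{Energy of the Kodaira map}

Up to complex conjugation, $x\mapsto P_x$ is the Kodaira map $\M\to\mathbb{CP}^{N_k-1}$. This map is holomorphic, so its energy density is a universal multiple of the $\omega_0$-trace of the pulled-back Fubini--Study form. That form lies in the class $k[\omega_0]$. Therefore
\begin{equation}\label{eq:energy}
\int\|\d P_x\|_2^2\,\d\mu(x)\leq Ck
\end{equation}
for every $\psi$. On the other hand, \eqref{eq:eigen} says that a small variance makes $e_x$ an approximate eigenvector of a fixed matrix. We compare these two facts after taking a square root, which removes the unknown intensity from \eqref{eq:eigen}.

\begin{lemma}\label{lem:root}
Let $f$ be a bounded Borel function, $u=f/\B$ and $\varrho(s)=\sgn(s)|s|^{1/2}$. Put
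\[
r=\varrho(u),\qquad R=\varrho(T_u),\qquad a(x)=\tr(RP_x),\qquad\delta(x)=\|(R-r(x))e_x\| .
\]
Then $\int\delta^2|f|\,\d\mu\leq2\,\Var Q_{k,\psi}(f)$. Moreover, for any real directional derivative $\partial$ and any $x,y\in\M$,
\begin{equation}\label{eq:pointwise}
|a-r|\leq\delta,\qquad|\partial a|\leq2\delta\,\|\partial P\|_2,\qquad|r(x)-r(y)|\,|\langle e_x,e_y\rangle|\leq\delta(x)+\delta(y).
\end{equation}
\end{lemma}

\begin{proof}
For real $s,s'$, one checks that $|s'|(\varrho(s)-\varrho(s'))^2\leq2(s-s')^2$ by treating equal and opposite signs separately. By the spectral theorem, $|u(x)|\delta(x)^2\leq2\|(T_u-u(x))e_x\|^2$. We integrate against $\beta$ and use \eqref{eq:min} and \eqref{eq:eigen} to get the first claim.

The first inequality in \eqref{eq:pointwise} is Cauchy--Schwarz. For the second, note that $\tr\partial P=0$ and $\partial P=P\,\partial P+\partial P\,P$. Hence $\partial a=2\,\mathrm{Re}\tr\big((R-r)P\,\partial P\big)$, and $\|(R-r)P\|_2=\delta$. The third follows from
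\[
(r(y)-r(x))\langle e_x,e_y\rangle=\langle(R-r(x))e_x,e_y\rangle-\langle e_x,(R-r(y))e_y\rangle.\qedhere
\]
\end{proof}

\subsection{Crossing the nodal set}

We say that $f$ has a \emph{crossing of order $\alpha\geq0$} if some closed box in $\M$ has smooth real coordinates $(t,y)\in[-1,1]\times Y$, with $Y=[-1,1]^{2d-1}$, in which
\[
\sgn(t)f(t,y)\geq c|t|^\alpha\qquad(t\neq0).
\]

\begin{proposition}\label{prop:cross}
Let $f$ be a bounded Borel function with a crossing of order $\alpha$, and let $\eta>0$. There is $c_\eta>0$ such that, for all $\psi$ and all Borel sets $F\subset[\frac12,1]\times Y$ of Lebesgue measure at least $\eta$,
\[
\Var Q_{k,\psi}(f)\geq\frac{c_\eta}{k^{1+\alpha}\,\beta(F)} .
\]
The same holds for $F\subset[-1,-\frac12]\times Y$. In particular, $v_k(f)\geq cN_k^{-1}k^{-1-\alpha}$.
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{lem:root}, and let constants depend on $\eta$. For $y\in Y$, set
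\[
E(y)=\int_{-1}^1\|\partial_tP\|_2^2\,\d t,\qquad I(y)=\int_{-1}^1\delta^2|t|^\alpha\,\d t .
\]
By \eqref{eq:energy} and Lemma~\ref{lem:root}, $\int_YE\leq Ck$ and $\int_YI\leq C\,\Var Q_{k,\psi}(f)$. Markov's inequality gives a constant $\Lambda\geq1$ such that the complement of $Y'=\{E\leq\Lambda k\}$ has measure at most $\eta$. Then $F'=F\cap([\frac12,1]\times Y')$ has measure at least $\eta/2$.

Fix $y\in Y'$ and omit it from the notation. Let $h=1/(4\Lambda k)$. There are points $t_+\in[h,2h]$ and $t_-\in[-2h,-h]$ with $\delta(t_\pm)^2\leq h^{-1-\alpha}I$. By Cauchy--Schwarz,
\[
2-2|\langle e_{t_+},e_{t_-}\rangle|^2=\|P_{t_+}-P_{t_-}\|_2^2\leq4hE\leq1 .
\]
Since $r(t_-)\leq0\leq r(t_+)$, the inequalities \eqref{eq:pointwise} give
\[
a(t_+)\leq\delta(t_+)+\sqrt2\,\big(\delta(t_+)+\delta(t_-)\big)\leq C(k^{1+\alpha}I)^{1/2}
\]
and
\[
\int_{t_+}^1|\partial_ta|\,\d t\leq2(h^{-\alpha}I)^{1/2}E^{1/2}\leq C(k^{1+\alpha}I)^{1/2}.
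\]
Hence $0\leq r\leq\delta+C(k^{1+\alpha}I)^{1/2}$ on $[\frac12,1]$, and $\int_{1/2}^1r^2\d t\leq Ck^{1+\alpha}I$. On this interval $r^2=f/\B$. Integrating over $Y'$ and applying Cauchy--Schwarz once more, we get
\[
c\leq\Big(\int_{F'}\sqrt f\,\d\mu\Big)^2\leq\beta(F)\int_{F'}\frac f\B\,\d\mu\leq C\beta(F)\,k^{1+\alpha}\,\Var Q_{k,\psi}(f).
\]
The negative side is handled by changing $(f,t)$ into $(-f,-t)$. The last claim follows from $\beta(F)\leq N_k$.
\end{proof}

\subsection{The case of curves}

For $d=\alpha=1$, Proposition~\ref{prop:cross} only gives $N_k^{-3}$. The true obstruction on a curve is that a meromorphic function can have all its poles in $\{f<0\}$. If the variance were too small, multiplication by such a function would almost preserve the sections concentrated on $\{f>0\}$. We show that this is incompatible with the size of the intensity on that set.

\begin{proposition}\label{prop:curve}
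Let $d=1$, and let $f$ be continuous and change sign. If $\M$ has positive genus, assume also that $f$ has a crossing of order $1$. Then $v_k(f)\geq cN_k^{-2}$.
\end{proposition}

\begin{proof}
Write $N=N_k$, $u=Nf/\B$, $T=T_u$ and $W=\D(u)=N^2\,\Var Q_{k,\psi}(f)$. We must show that $W\geq c$. Let $n-1$ be the genus of $\M$.

\medskip\noindent\emph{Step 1: a family of meromorphic functions.} Nothing in this step depends on $k$ or $\psi$. Choose distinct points $p_1^0,\dots,p_n^0$ in $\{f<0\}$ such that no nonzero holomorphic $1$-form vanishes at all of $p_2^0,\dots,p^0_n$. This is a generic condition. In positive genus, we take the points in the interior of $[-1,-\frac12]\times Y$. Let $z_i$ be a holomorphic coordinate near $p_i^0$. For $\mathbf p=(p_1,\dots,p_n)$ near $\mathbf p^0$, the conditions
\[
c_1=1,\qquad\sum_ic_i\frac{\vartheta}{\d z_i}(p_i)=0\quad\text{for all holomorphic $1$-forms }\vartheta
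\]
determine coefficients $c_i$ that are continuous in $\mathbf p$. Let $\mathcal G$ be the Green function of the Laplacian on $\M$, and set $h_{\mathbf p}(x)=\sum_ic_i\,\partial_{z_i}\mathcal G(x,p_i)$, where the derivatives act on the second variable.

This function is harmonic away from the $p_i$, with singularities $c_i/(z_i-z_i(p_i))$ up to a common nonzero factor. Thus $\bar\partial h_{\mathbf p}$ extends across the $p_i$ to an antiholomorphic form. By Stokes' theorem and the choice of the $c_i$, this form pairs to zero with every $\vartheta$, so it vanishes. Hence $h_{\mathbf p}$ is meromorphic and nonconstant. It satisfies
\begin{equation}\label{eq:pole}
|h_{\mathbf p}(x)|\leq C\sum_i\dist(x,p_i)^{-1},
\end{equation}
and it tends to $h_0=h_{\mathbf p^0}$ locally uniformly away from the $p_i^0$ as $\mathbf p\to\mathbf p^0$.

Choose $x_0\in\{f>0\}$ such that $h_0(x_0)$ is a regular value of $h_0$. Take a small disc $\Delta_0\subset\{f>0\}$ around $x_0$, and small disjoint closed discs $\Delta_i\subset\{f<0\}$ around the $p_i^0$. In positive genus, we keep the latter inside $[-1,-\frac12]\times Y$. If the discs are small enough, every average $h$ of the functions $h_{\mathbf p}$, $\mathbf p\in\Delta_1\times\dots\times\Delta_n$, satisfies
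\begin{equation}\label{eq:level}
\mu\{y:f(y)\geq0,\ |h(y)-h(x)|\leq\tau\}\leq C\tau^2\qquad(x\in\Delta_0,\ \tau>0).
\end{equation}
Indeed, $h$ is $\mathscr C^1$-close to $h_0$ near the compact set $\{f\geq0\}$. It is therefore uniformly bi-Lipschitz on fixed neighborhoods of the finitely many points of this set where $h_0=h_0(x_0)$. On the rest of the set, it stays at a fixed positive distance from $h(\Delta_0)$.

\medskip\noindent\emph{Step 2: choice of the poles.} Let $\kappa^2=\frac14\int_{\Delta_0}f\d\mu$, with $\kappa>0$, and put
\[
\chi(s)=(\sqrt{s_+}-\kappa)_+,\qquad v=\chi(u),\qquad X=\chi(T).
\]
The function $\chi$ is Lipschitz. By the spectral theorem, \eqref{eq:min} and \eqref{eq:eigen},
\begin{equation}\label{eq:vX}
\D(v)\leq\|v-X\|_2^2\leq CW .
\end{equation}
For $s'<0$, we also have $4|s'|\chi(s)^2\leq4|s'|s_+\leq(s-s')^2$. The same argument then gives
\begin{equation}\label{eq:Xe}
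4N\int_{\{f<0\}}\|Xe_p\|^2|f(p)|\,\d\mu(p)\leq W .
\end{equation}

If $n=1$, let $\Delta_1'=\Delta_1$. If $n\geq2$, let $\Delta'_i=\Delta_i\cap\{\B\geq\Lambda\}$, where $\Lambda$ is a large constant fixed below. Suppose that $\mu(\Delta'_i)<\mu(\Delta_i)/2$ for some $i$. The set $F=\Delta_i\setminus\Delta'_i$ satisfies $\beta(F)\leq\Lambda$, so Proposition~\ref{prop:cross} gives $W\geq cN^2k^{-2}/\Lambda\geq c$, and we are done. We may thus assume that $\mu(\Delta'_i)\geq\mu(\Delta_i)/2$ for all $i$.

Draw the $p_i$ independently from the normalized restrictions of $\mu$ to the $\Delta_i'$. By \eqref{eq:Xe} and \eqref{eq:frame},
\[
\E\|Xe_{p_i}\|^2\leq\frac{CW}N,\qquad\E|\langle e_{p_i},e_{p_j}\rangle|^2\leq\frac2{\Lambda\,\mu(\Delta_j)}\quad(i\neq j).
\]
We fix $\Lambda$ large in terms of $n$ and the discs. By Markov's inequality, with probability at least $1/2$ we have $\|Xe_{p_i}\|^2\leq CW/N$ for all $i$, and $|\langle e_{p_i},e_{p_j}\rangle|\leq1/(2n)$ for all $i\neq j$. From now on we condition on this event. The Gram matrix of the $e_{p_i}$ is then at least $\frac12I$. The orthogonal projection $\Pi_{\mathbf p}$ onto their span is therefore at most $2\sum_iP_{p_i}$, and
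\begin{equation}\label{eq:XPi}
\|X\Pi_{\mathbf p}\|^2\leq CW/N .
\end{equation}
Each $p_i$ still has density at most $C$ with respect to $\mu$. By \eqref{eq:pole}, $\E|h_{\mathbf p}(x)|\leq C$ for all $x\in\M$. In particular, $h=\E h_{\mathbf p}$ is bounded by $C$.

\medskip\noindent\emph{Step 3: the function $hv$ has small variance.} For $s\in H_k$, the section $(I-\Pi_{\mathbf p})Xs$ vanishes at every $p_i$. Hence
\[
A_{\mathbf p}s=h_{\mathbf p}\,(I-\Pi_{\mathbf p})Xs
\]
defines an endomorphism of $H_k$. For fixed $k$, $\psi$ and $s$, the sections $A_{\mathbf p}s$ are uniformly bounded on $\Delta_0$, hence bounded in $H_k$. We may thus set $A=\E A_{\mathbf p}$, and for every $x$,
\[
(hXs-As)(x)=\E\big[h_{\mathbf p}(x)\,(\Pi_{\mathbf p}Xs)(x)\big].
\]
For an orthonormal basis $(s_l)$, \eqref{eq:frame} and \eqref{eq:XPi} give
\[
\sum_l|(\Pi_{\mathbf p}Xs_l)(x)|^2_{k\phi+\psi}=\B(x)\|X\Pi_{\mathbf p}e_x\|^2\leq C\,\B(x)\,W/N .
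\]
By Minkowski's inequality,
\[
\|hX-A\|_2^2\leq\frac{CW}N\int\big(\E|h_{\mathbf p}|\big)^2\d\beta\leq CW.
\]
Together with \eqref{eq:min} and \eqref{eq:vX}, this proves that $\D(hv)\leq\|hv-A\|_2^2\leq CW$.

\medskip\noindent\emph{Step 4: conclusion.} We have
\[
v(x)(h(x)-h(y))=(hv)(x)-(hv)(y)+h(y)(v(y)-v(x)).
\]
By \eqref{eq:D}, \eqref{eq:vX} and Step 3, it follows that
\begin{equation}\label{eq:double}
\iint\Big[v(x)^2|h(x)-h(y)|^2+(v(x)-v(y))^2\Big]|\langle e_x,e_y\rangle|^2\d\beta(x)\d\beta(y)\leq CW .
\end{equation}
On $\{v>0\}$ we have $u>\kappa^2$, hence $f>0$ and $\B\leq CN$. By \eqref{eq:level}, we can choose $\tau^2=c/N\leq1$ such that
\[
\beta\{y:v(y)>0,\ |h(y)-h(x)|\leq\tau\}\leq\tfrac12\qquad(x\in\Delta_0).
\]
The probability measure $|\langle e_x,e_y\rangle|^2\d\beta(y)$ is bounded by $\beta$, so it gives mass at least $1/2$ to the complement of this set. On that complement, the bracket in \eqref{eq:double} is at least $\tau^2v(x)^2$. Finally $v^2\geq u/2-\kappa^2$, and therefore
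\[
CW\geq\frac{\tau^2}2\int_{\Delta_0}v^2\d\beta\geq\frac{\tau^2}2\Big(\frac N2\int_{\Delta_0}f\d\mu-N\kappa^2\Big)=\frac{\tau^2N\kappa^2}2\geq c.\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
The bound \eqref{eq:upper} is Proposition~\ref{prop:upper}. Under the additional assumptions, $\mu\{|g|\leq s\}\leq Cs$ for all $s>0$, so the integral in \eqref{eq:upper} is $O(k^{-1-\alpha})$. Since $f$ changes sign, so does $g$, and $g$ vanishes somewhere. Near such a point, a positive multiple of $g$ can serve as the coordinate $t$. Thus $f$ has a crossing of order $\alpha$, and Proposition~\ref{prop:cross} gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d\geq2$, apply Theorem~\ref{thm:alpha} with $g=f$ and $\alpha=1$. For $d=1$, the upper bound follows from Theorem~\ref{thm:LB}. The function $f$ has a crossing of order $1$, so the lower bound follows from Proposition~\ref{prop:curve}.
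\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}(i)]
In this proof, constants do not depend on $\phi'$. Write $\phi'=\phi+\theta$ and $\omega=\ddc\phi'$. Let $\mu'$ be the probability measure proportional to $\omega^d$, and let $u=fw_\mu^{\phi'}$, so that $u\,\d\mu'=f\d\mu$. Let $\Delta=\tr_\omega\ddc$, and normalize gradients so that $\int v\Delta v\,\d\mu'=-\int|\nabla v|^2\d\mu'$. We must bound $\mathcal E=\int|\nabla u|^2\d\mu'>0$ from below.

We first select two level sets of $u$. Put $\nu_\pm=f_\pm\mu$ and $a=\min_\pm\nu_\pm(\M)>0$. Let $U_\pm$ be a median of $|u|$ under $\nu_\pm$. Since $\nu_\pm\{|u|\leq U_\pm\}\leq U_\pm$, we have $U_\pm\geq a/2$. Changing the sign of $f$ if necessary, we assume that $U_+\geq U_-$. As $\sum_{i\geq0}(i+1)^{-2}<2$, there is an integer $i\geq0$ such that, with $U=2^iU_+$, the sets
\[
F_+=\{U\leq u<2U\},\qquad F_-=\{-U\leq u<0\}
\]
satisfy $\nu_\pm(F_\pm)\geq\eta:=a/(4(i+1)^2)$. Composing a smooth $\mathscr C^1$-approximation of $u/U$ with a fixed cutoff, we obtain a smooth $\chi:\M\to[0,1]$ that equals $1$ on $F_+$, vanishes on $\{u\leq U/2\}$, and satisfies
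\begin{equation}\label{eq:cut}
\int|\nabla\chi|^2\d\mu'\leq C\mathcal E/U^2,\qquad\mu'\{\chi>0\}\leq C/U .
\end{equation}

Let $t>0$. By the theorem of \cite{Aub78} and \cite{Yau78}, there is a smooth function $\varphi$ such that
\[
\omega+t\,\ddc\varphi>0,\qquad(\omega+t\,\ddc\varphi)^d=e^{\varphi+\chi}\omega^d .
\]
The maximum principle gives $-1\leq\varphi\leq0$. Hence $\zeta=\varphi+\chi$ takes values in $[-1,1]$, and $\zeta_+$ vanishes wherever $\chi$ does. The inequality of arithmetic and geometric means gives $t\Delta\varphi\geq d(e^{\zeta/d}-1)\geq\zeta$. Multiplying by $\zeta_+$ and integrating by parts, we find
\[
\int\zeta_+^2\d\mu'\leq-t\int_{\{\zeta>0\}}\langle\nabla\varphi+\nabla\chi,\nabla\varphi\rangle\,\d\mu'\leq\frac t4\int|\nabla\chi|^2\d\mu' .
\]
By \eqref{eq:cut} and Cauchy--Schwarz, $\int\zeta_+\d\mu'\leq C(t\mathcal E)^{1/2}U^{-3/2}$. Since $\int(e^\zeta-1)\d\mu'=0$ and $|\zeta|\leq1$, the same bound holds for $\int|\zeta|\d\mu'$. On $F_+\cup F_-$ we have $|f|\d\mu\leq2U\d\mu'$, and so
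\[
\int_{F_+\cup F_-}|\zeta|\,|f|\,\d\mu\leq C(t\mathcal E/U)^{1/2}.
\]

Both $\theta$ and $\theta+t\varphi$ are $\omega_0$-plurisubharmonic. By \eqref{eq:L1}, there is a number $b$ with $\int|\varphi-b|\,\d\mu\leq C/t$. Consequently,
\[
\eta\leq\eta\,(|b+1|+|b|)\leq\int_{F_+\cup F_-}|b+\chi|\,|f|\,\d\mu\leq\frac{C_1}t+C(t\mathcal E/U)^{1/2}.
\]
Choosing $t=2C_1/\eta$ yields $\mathcal E\geq c\eta^3U\geq c\,2^i(i+1)^{-6}$. This is bounded below uniformly in $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}(ii)]
Let $\mathcal V$ be the sum of the two variances. Adding a constant to $f$ changes $\mathcal V$ by at most a bounded factor, so we may assume that $f\geq1$. Apply Lemma~\ref{lem:root} to the integrands $1$ and $f$. The corresponding functions $r$ are $\B^{-1/2}$ and $\sqrt f\,\B^{-1/2}$. In both cases, \eqref{eq:energy} and \eqref{eq:pointwise} give
\[
\int|a-r|\,\d\mu\leq C\sqrt{\mathcal V},\qquad\int|\d a|\,\d\mu\leq C\sqrt{k\mathcal V}.
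\]
Let $b_1,b_2$ be the $\mu$-means of the two functions $r$. The $L^1$ Poincar\'e inequality on $\M$ gives
\[
\int|\B^{-1/2}-b_1|\,\d\mu+\int|\sqrt f\,\B^{-1/2}-b_2|\,\d\mu\leq C\sqrt{k\mathcal V},
\]
and hence $\int|b_1\sqrt f-b_2|\,\d\mu\leq C\sqrt{k\mathcal V}$. Since $f$ is not constant, the left-hand side is at least $cb_1$. By Jensen's inequality, $b_1\geq N_k^{-1/2}$. Thus $\mathcal V\geq c/(kN_k)$.
\end{proof}

\section{An example: the projective line and plane}\label{sec:example}

Take $\M=\mathbb{CP}^d$ and $L=\mathcal O(1)$, with the Fubini--Study metric and volume. The function
\[
f([z])=\frac{|z_0|^2}{|z|^2}-\frac12
\]
satisfies the assumptions of Theorem~\ref{thm:main}.

For $d=1$ and $\psi=0$, the nodes form the spherical ensemble, and $\B=N=k+1$. The operator $T_f$ is diagonal on monomials, with eigenvalues $l/(N+1)-1/2$ for $1\leq l\leq N$. Formula \eqref{eq:D} gives
\[
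\Var Q_{k,0}(f)=\frac1{6N(N+1)} .
\]
By Theorem~\ref{thm:main}, no weight improves on this by more than a bounded factor.

For $d=2$, a fixed weight gives a variance of order $N_k^{-3/2}$, whereas $v_k(f)\asymp N_k^{-2}$. To picture the construction, let $k=3j$. The sections $q_\pm$ define two curves of degree $2j$, which meet in $4j^2$ points. By \eqref{eq:noether}, every form of degree $3j$ vanishing at these points is uniquely $q_+s+q_-s'$, with $s,s'$ of degree $j$. In the limit taken in Lemma~\ref{lem:freeze},
\[
N_k-2N_j=\tfrac12(7j^2+3j-2)
\]
nodes are frozen at intersection points, that is, about seven ninths of the total. The free nodes are shared almost equally between $\{f>0\}$ and $\{f<0\}$. By Step~5 in the proof of Proposition~\ref{prop:upper}, the number of free nodes in $\{f>0\}$ has variance $O(\Theta)=O(1)$.

On the line, two generic polynomials have no common zero. The space $q_+H_j\oplus q_-H_j$ then has no base point, although it has codimension $m-1$ in $H_k$. It is therefore not defined by vanishing conditions, and the construction breaks down at \eqref{eq:noether}.

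\section{Conclusion and perspectives}\label{sec:conclusion}

For a smooth integrand that changes sign transversally, we have found the exact order of the best variance that the estimator of \cite{LB24} can reach by a change of weight. It is their rate on curves, and it is smaller by a factor $N^{-1/d}$ in higher dimension. This gain requires weights that depend on $N$, and it cannot be shared between the integrand and the constant function.

Some questions remain open. We have not identified the constants in Theorem~\ref{thm:main}, nor shown that the rescaled quantities converge. On curves, a natural candidate for the limit of $N_k^2v_k(f)$ is $\frac12\inf_{\phi'}\mathcal E_{\phi'}(fw_\mu^{\phi'})$. In positive genus, we do not know whether the crossing assumption of Proposition~\ref{prop:curve} can be dropped. Finally, it would be useful to know how much of the gain survives when the weight has to be learned from evaluations of the integrand.

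\end{document}
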